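# On the Stable Estimation of Bivariate Transition Probabilities from Conditional Transition Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bivariate conditional transition rates describe the dependence between two time points in a non-Markov multi-state model. Bathke proved that the associated landmark estimators are consistent if the cumulative rates are finite and a perturbation is removed after the sample size has gone to infinity. Under the same assumptions we dispense with the perturbation and obtain an almost sure rate and a functional central limit theorem for the probabilities. We then show that the rates are infinite in every Markov model with integrable intensities that allows two jumps. In such a model the bivariate Aalen–Johansen estimator can diverge, however the perturbation is sent to zero. Integrating the same estimated rates from the diagonal instead of the axes restores strong consistency and root-$n$ asymptotic normality, in all these Markov models and in all non-Markov models with comparable intensities.

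## 1. Introduction

Multi-state models are usually fitted to censored data in two steps. The Nelson–Aalen estimator provides cumulative transition rates, and the forward equation turns them into the Aalen–Johansen estimator [1]. Datta & Satten [6] observed that the resulting occupation probabilities remain valid without the Markov property, and Putter & Spitoni [10] obtained transition probabilities by landmarking. Second moments and path-dependent insurance payments involve the state at two time points. For these, Bathke & Christiansen [3] introduced bivariate rates $\Lambda$ and a forward equation for the bivariate probabilities $P$. Bathke [2] constructed the corresponding estimators $\hat\Lambda$ and $\hat P$. The latter extends the Volterra estimator of a bivariate survival function, which Gill, van der Laan & Wellner [8] analysed where the probability of being at risk is bounded away from zero.

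No such bound holds in a multi-state model, since an individual is unlikely to occupy different states at nearby times. Following Bladt & Furrer [5], the denominators in [2] are therefore bounded below by a perturbation $\epsilon>0$. The main result [2, Theorem 5.9] is that, almost surely,

$$\lim_{\epsilon\to0}\lim_{n\to\infty}\|\hat\Lambda-\Lambda\|_\infty=0,\qquad \lim_{\epsilon\to0}\lim_{n\to\infty}\|\hat P-P\|_\infty=0. \tag{1.1}$$

Bathke & Furrer [4] later added asymptotic normality, with $\epsilon$ fixed and the perturbed quantities as targets. These are the strongest results on the estimators that we know of. They cover neither $\epsilon=0$ nor any specified sequence $\epsilon_n\to0$. Moreover, [2], [3] and [4] all assume that the cumulative rates are finite.

We improve both the conclusion and the range of (1.1).

- Under the assumptions of [2], the iterated limit can be replaced by a joint limit that includes $\epsilon=0$. The unperturbed $\hat P$ converges almost surely at rate $\sqrt{\log\log n/n}$ and is asymptotically normal around the true $P$ (Theorem 5.1).
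- The finiteness assumption is very restrictive. If the intensities are within constant factors of those of a Markov chain, it holds only when the process jumps at most once (Proposition 4.3). This excludes the Markov illness–death model and the numerical example of [2]. Without the assumption, $\hat P$ can diverge, and we find its exact error exponent in a three-state chain (Theorem 7.1).
- A new estimator $\tilde P$, computed from the same Nelson–Aalen estimators, is strongly consistent and asymptotically normal in all of these models (Theorem 5.2), and also under the assumptions of [2].

Several tools are borrowed. Reverse supermartingales in the sample size were used for censored data by Stute & Wang [12]. The Peano series bound is as in [8], and exponentially weighted norms are used for the bivariate equation in [3].

Sections 2 and 3 fix the model and notation. Section 4 discusses the rates and two forward equations. Section 5 contains the main theorems, and Section 6 applies them to insurance cash flows. Section 7 treats the three-state example. Standard auxiliary facts are collected in the Appendix.

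## 2. Multi-state modelling framework

Let $Z$ be a càdlàg jump process on a finite set $\mathcal Z$, and let the present time be $0$. Put $I_i(t)=1\{Z(t)=i\}$. For $i\ne j$ let $N_{ij}$ count the jumps from $i$ to $j$, and put $N_{ii}=-\sum_{j\ne i}N_{ij}$. Then $N_{ij}(du)=I_i(u-)I_j(du)$ for all $i,j$. We work throughout in the sampling model of [2].

**Assumption 2.1.** The landmark $\xi$ is discrete and determines $Z(0)$. The censoring time $R$ is independent of $(Z,\xi)$. We observe $n$ independent copies of $(\xi,R,(Z(t))_{t\le R})$. The horizon $\tau$ satisfies $\mathbb P(R\ge\tau)>0$, and the number $J$ of jumps in $(0,\tau]$ satisfies $\mathbb EJ^2<\infty$.

Fix $z$ with $\mathbb P(\xi=z)>0$. Individuals with $\xi\neq z$ contribute nothing to the landmark estimators. We may therefore give each of them the censoring time $0$ and a fresh path drawn from the law of $Z$ given $\xi=z$. From now on $Z$ has this conditional law, starts in a fixed state $i_0$, and is independent of $R$. We write $g(u)=\mathbb P(R\ge u)$, so that $g(\tau)>0$.

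## 3. Notation

Bold letters denote pairs, such as $\mathbf t=(t_1,t_2)\in[0,\tau]^2$ and $\mathbf i=(i_1,i_2)\in\mathcal Z^2$. We write $\bar u=u_1\vee u_2$ and $f_-(\mathbf u)=f(u_1-,u_2-)$. Families indexed by $\mathcal Z^2$ are viewed as $\mathcal Z\times\mathcal Z$ matrices, or as row vectors when they multiply a matrix indexed by $\mathcal Z^2\times\mathcal Z^2$.

For a matrix $\Gamma$ of measures, $|\Gamma|$ is the entrywise variation and $\|\Gamma\|_v$ is the total mass of all entries of $|\Gamma|$. A *restriction* of $\Gamma$ restricts each row to a deterministic Borel set, which may depend on the row. With $(0,\mathbf t]=(0,t_1]\times(0,t_2]$ and $\Delta(\mathbf t)=\{\mathbf u:t_1<u_1<u_2\le t_2\}$, put

$$K^\square_\Gamma f(\mathbf t)=\int_{(0,\mathbf t]}f\,d\Gamma,\qquad K^\triangle_\Gamma f(\mathbf t)=-\int_{\Delta(\mathbf t)}f\,d\Gamma\quad(t_1\le t_2).$$

The symbol $K_\Gamma$ stands for either operator.

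The norm $\|\cdot\|_\infty$ is the supremum over all entries and arguments; for a measure it refers to the distribution function. Weak convergence refers to this norm, in the sense of [13]. The sample mean is $\mathbb P_n$, and $\rho_n=\sqrt{\log\log n/n}$. Constants $C$ may depend on the model, and $\asymp$ means that a ratio lies between two positive constants.

## 4. Conditional transition rates

Put $\mathbf I(\mathbf t)=I(t_1)\otimes I(t_2)$ and $\mathbf N_{\mathbf{ij}}(d\mathbf u)=N_{i_1j_1}(du_1)N_{i_2j_2}(du_2)$. Let $p=\mathbb EI$, $P=\mathbb E\mathbf I$ and $Q=\mathbb E\mathbf N$. The univariate and bivariate rates are

$$A_{ij}(du)=\frac{\mathbb EN_{ij}(du)}{p_i(u-)},\qquad \Lambda_{\mathbf{ij}}(d\mathbf u)=\frac{Q_{\mathbf{ij}}(d\mathbf u)}{P_{\mathbf i}(\mathbf u-)},$$

with $1/0=\infty$ and $\infty\cdot0=0$. Each entry has constant sign. For $i\neq j$, $A_{ij}$ is the part of $\Lambda_{(i,i)(j,j)}$ carried by the diagonal $u_1=u_2$. We always assume one of the following two conditions.

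**Condition (F).** $\|\Lambda\|_v<\infty$.

**Condition (M).** There are $c\in(0,1]$ and deterministic integrable functions $a_{ij}\ge0$ on $[0,\tau]$ with the following property. For $i\ne j$, $N_{ij}$ has a predictable intensity $I_i(t-)\mu_{ij}(t)$ in the natural filtration of $Z$, and $c\,a_{ij}(t)\le\mu_{ij}(t)\le a_{ij}(t)$.

**Remark 4.1.** Condition (F) is the standing assumption (4.3) of [2]. The rates there carry the factor $1\{P_{\mathbf i}(\mathbf u-)>0\}$, and the proof uses that $Q_{\mathbf{ij}}$ has no mass elsewhere. Our convention makes this requirement explicit.

Condition (M) covers every time-inhomogeneous Markov chain with integrable intensities. It also allows arbitrary dependence on durations and earlier states, as long as relative risks are bounded above and below. The semi-Markov model in [2, Section 7] is an example.

The forward equations used in [2, 3] are

$$p(t)=p(0)+\int_{(0,t]}p_-\,dA, \tag{4.1}$$

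$$P(\mathbf t)=p(t_1)\otimes p(0)+p(0)\otimes p(t_2)-p(0)\otimes p(0)+K^\square_\Lambda P_-(\mathbf t). \tag{4.2}$$

Equation (4.2) starts from the coordinate axes. To start from the diagonal instead, note that for $u_2>t_1$

$$I(t_1)\otimes I(du_2)=N(du_2)-\int_{u_1\in(t_1,u_2)}I(du_1)\otimes I(du_2). \tag{4.3}$$

Integrating over $u_2\in(t_1,t_2]$ and taking expectations gives, for $t_1\le t_2$,

$$P(\mathbf t)=\operatorname{diag}p(t_1)+\int_{(t_1,t_2]}\operatorname{diag}(p_-)\,dA+K^\triangle_\Lambda P_-(\mathbf t). \tag{4.4}$$

The remaining values follow from the symmetry $P_{(i_2,i_1)}(t_2,t_1)=P_{\mathbf i}(\mathbf t)$.

Under (M) we may apply the time change $t\mapsto t+\int_0^t\sum_{i\ne j} a_{ij}$, which commutes with all our definitions. We therefore assume $\sum_{i\neq j}a_{ij}\le1$ in Sections 4 to 6. Put $a_{ii}=0$ and, for $t_1\le t_2$,

$$M(\mathbf t)=\mathrm{Id}+\sum_{k\ge1}\int_{t_1<v_1<\dots<v_k\le t_2}a(v_1)\cdots a(v_k)\,dv .$$

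The entries of $M$ are continuous, bounded by $e^\tau$, and increase with the interval $(t_1,t_2]$. They satisfy

$$M(\mathbf t)=\mathrm{Id}+\int_{t_1}^{t_2}a(v)M(v,t_2)\,dv=\mathrm{Id}+\int_{t_1}^{t_2}M(t_1,v)a(v)\,dv. \tag{4.5}$$

**Lemma 4.2.** *Assume (M). Then $A_{ij}(du)\le a_{ij}(u)du$ for $i\ne j$, and $Q_{\mathbf{ij}}$ has no mass on $\{P_{\mathbf i}=0\}$. On $\{u_1<u_2\}$ we have $P_{\mathbf i}\le M_{\mathbf i}$ and $P_{\mathbf i}(\mathbf u)\asymp p_{i_1}(u_1)M_{\mathbf i}(\mathbf u)$. Where in addition $P_{\mathbf i}>0$,*

$$\Lambda_{\mathbf i(k,l)}(d\mathbf u)\asymp\frac{a_{i_1k}(u_1)M_{ki_2}(\mathbf u)}{M_{\mathbf i}(\mathbf u)}\,a_{i_2l}(u_2)\,d\mathbf u,\qquad k\ne i_1,\ l\ne i_2. \tag{4.6}$$

**Proposition 4.3.** *Under (M), Condition (F) holds if and only if $J\le1$ almost surely.*

*Proof of Lemma 4.2.* The bound on $A$ is immediate. Fix any history up to $t_1$ that ends in $i$. By Jacod's likelihood formula [9], a continuation on $(t_1,t_2]$ with $k$ jumps has a density between $e^{-\tau}c^k\pi$ and $\pi$. Here $\pi$ is the product of the values of $a$ at its jumps. The conditional probability of $Z(t_2)=j$ thus lies between $e^{-\tau}c^{|\mathcal Z|}M'_{ij}(\mathbf t)$ and $M_{ij}(\mathbf t)$, where $M'$ keeps only the terms of $M$ with $k<|\mathcal Z|$.

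Erasing loops splits the jumps of a path from $i$ to $j$ into such a short path and a finite set of other jumps. The total weight of all finite sets of jumps is at most $e^\tau$, so $M\le e^\tau M'$. Hence the conditional probability is $\asymp M_{ij}(\mathbf t)$, uniformly in the history. This proves the claims on $P_{\mathbf i}$.

Using this bound between $u_1$ and $u_2$, and the intensity bounds at these two times, gives

$$Q_{\mathbf i(k,l)}(d\mathbf u)\asymp p_{i_1}(u_1)\,a_{i_1k}(u_1)\,M_{ki_2}(\mathbf u)\,a_{i_2l}(u_2)\,d\mathbf u .$$

This proves (4.6). Finally, if $M_{\mathbf i}(v,u_2)=0$, then (4.5) shows that this density vanishes for almost all $u_1\in(v,u_2)$. So $Q_{\mathbf{ij}}$ does not charge $\{P_{\mathbf i}=0\}$ above the diagonal. The part below follows by symmetry, and the diagonal is covered by the bound on $A$. ∎

*Proof of Proposition 4.3.* If $J\le1$, then $\Lambda$ lives on the diagonal and is finite because $A$ is. Otherwise, let $i_0\to j\to l$ be the first two jumps with positive probability, and put $\mathbf i=(i_0,j)$. Then $M_{\mathbf i}(0,u_2)a_{jl}(u_2)>0$ on a set of $u_2$ of positive measure. Since $p_{i_0}\ge e^{-\tau}$, (4.5) and (4.6) give

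$$\sum_{k\ne i_0}\Lambda_{\mathbf i(k,l)}(d\mathbf u)\asymp-\partial_{u_1}\log M_{\mathbf i}(\mathbf u)\,a_{jl}(u_2)\,d\mathbf u\quad\text{on }\{M_{\mathbf i}>0\}.$$

For such $u_2$, the absolutely continuous function $M_{\mathbf i}(\cdot,u_2)$ decreases from a positive value to $M_{\mathbf i}(u_2,u_2)=0$. The integral over $u_1$ is therefore infinite. ∎

## 5. Bivariate Nelson–Aalen and Aalen–Johansen estimation

Put

$$Y(\mathbf u)=1\{R\ge\bar u\}\mathbf I_-(\mathbf u),\qquad \hat Y=\mathbb P_nY,\qquad \hat N(d\mathbf u)=\mathbb P_n\big[1\{R\ge\bar u\}\mathbf N(d\mathbf u)\big].$$

Then $y:=\mathbb EY=g(\bar u)P_-$ and $\mathbb E\hat N_{\mathbf{ij}}=y_{\mathbf i}\Lambda_{\mathbf{ij}}$. For $\epsilon\ge0$ the bivariate Nelson–Aalen estimator is

$$\hat\Lambda_{\mathbf{ij}}(d\mathbf u)=\frac{\hat N_{\mathbf{ij}}(d\mathbf u)}{\hat Y_{\mathbf i}(\mathbf u)\vee\epsilon}.$$

It is well defined for $\epsilon=0$, since $\hat Y_{\mathbf i}\ge1/n$ at every atom of $\hat N_{\mathbf{ij}}$. Its diagonal part gives the univariate estimator $\hat A$, and $\hat p$ solves (4.1) with $\hat A$ in place of $A$.

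Inserting $\hat p$ and $\hat\Lambda$ into (4.2) defines the Aalen–Johansen estimator $\hat P$ of [2]. Inserting $\hat p$, $\hat A$ and $\hat\Lambda$ into (4.4), and extending by symmetry, defines the *diagonal estimator* $\tilde P$. Both are computed by a finite recursion over the observed jump times. We suppress their dependence on $n$ and $\epsilon$. All sequences $(\epsilon_n)$ are deterministic.

**Theorem 5.1.** *Assume (F).*

*(a) Almost surely, $\|\hat\Lambda-\Lambda\|_\infty\to0$ as $(n,\epsilon)\to(\infty,0)$ jointly, where $\epsilon=0$ is allowed.*

*(b) There is a constant $C$ such that almost surely, for all large $n$ and simultaneously for all $\epsilon\ge0$,*
$$\|\hat P-P\|_\infty\le C(\epsilon+\rho_n).$$

*(c) If $0\le\epsilon_n=O(n^{-1/2})$, then $\sqrt n(\hat P-P)$ converges weakly to a tight centred Gaussian process that does not depend on $(\epsilon_n)$.*

*Statements (b) and (c) also hold for $\tilde P$.*

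**Theorem 5.2.** *Assume (M), and let $\alpha\in(0,1)$.*

*(a) For every $\eta>0$ there is a constant $C$ such that, for every sequence $\epsilon_n\in[n^{-\alpha},1]$, almost surely for all large $n$,*
$$\|\tilde P-P\|_\infty\le C\epsilon_n^{-\eta}(\epsilon_n+\rho_n).$$
*In particular, $\tilde P$ is strongly uniformly consistent whenever such a sequence tends to zero, and it satisfies the iterated limit in (1.1).*

*(b) If $\alpha>1/2$ and $\epsilon_n=n^{-\alpha}$, then $\sqrt n(\tilde P-P)$ converges weakly to a tight centred Gaussian process that does not depend on $\alpha$.*

Thus the single estimator $\tilde P$ with $\epsilon_n=n^{-3/4}$ is strongly consistent and asymptotically normal under either condition. The proofs rest on exact equations for the errors and on two lemmas, which we state first.

Put
$$H=\frac{(\hat Y\vee\epsilon)-y}{g(\bar u)},\qquad H^\circ=\frac{\hat Y-y}{g(\bar u)},\qquad U(\mathbf t)=(\mathbb P_n-\mathbb E)\mathbf I(t_1\wedge R,t_2\wedge R),$$
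and let $H^1_i(u)=H_{(i,i)}(u,u)$. By the definition of $\hat\Lambda$,

$$\big(P_{\mathbf i}(\mathbf u-)+H_{\mathbf i}(\mathbf u)\big)\hat\Lambda_{\mathbf{ij}}(d\mathbf u)=\hat N_{\mathbf{ij}}(d\mathbf u)/g(\bar u). \tag{5.1}$$

The right side is a sample mean with expectation $Q_{\mathbf{ij}}$. Let $W(u)=1\{R\ge u\}/g(u)$, and write $1/g(u)=\gamma([0,u))$ for $0<u\le\tau$, with a finite measure $\gamma$. Define

$$V^\square(\mathbf t)=(\mathbb P_n-\mathbb E)\int_{(0,\mathbf t]}W(\bar u)\,\mathbf I(d\mathbf u)=\int U\big((0,\mathbf t]\setminus(0,v]^2\big)\,\gamma(dv),$$

$$V^\triangle(\mathbf t)=(\mathbb P_n-\mathbb E)\Big[I(t_1)\otimes\int_{(t_1,t_2]}W\,dI\Big]=\int_{[0,t_2)}\big(U(\mathbf t)-U(t_1,t_1\vee v)\big)\gamma(dv). \tag{5.2}$$

In both lines the second form follows from Fubini's theorem. The increment of $U$ in the first line is a signed sum of eight values. So $V^\square$ and $V^\triangle$ are bounded linear images of $U$. Let $V^1(t)$ be row $i_0$ of $V^\triangle(0,t)$.

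Now subtract (4.1), (4.2) and (4.4) from their empirical versions and use (5.1). In the last case also use (4.3), multiplied by $W(u_2)$. The errors $D^1=\hat p-p$, $\hat D=\hat P-P$ and $\tilde D=\tilde P-P$ satisfy

$$D^1(t)=V^1(t)+\int_{(0,t]}(D^1_--H^1)\,d\hat A, \tag{5.3}$$

$$\hat D=S^\square+K^\square_{\hat\Lambda}(\hat D_--H),\qquad \tilde D=S^\triangle+K^\triangle_{\hat\Lambda}(\tilde D_--H), \tag{5.4}$$

where

$$S^\square(\mathbf t)=D^1(t_1)\otimes p(0)+p(0)\otimes D^1(t_2)+V^\square(\mathbf t),$$

$$S^\triangle(\mathbf t)=\operatorname{diag}D^1(t_1)+\int_{(t_1,t_2]}\operatorname{diag}(D^1_--H^1)\,d\hat A+V^\triangle(\mathbf t).$$

**Lemma 5.3.** *Let $\Lambda'$ be a finite restriction of $\Lambda$, and let $\hat\Lambda'$ be the same restriction of $\hat\Lambda$. Let $f$ be bounded and Borel. Almost surely, as $(n,\epsilon)\to(\infty,0)$:*

*(i) $\|\hat\Lambda'\|_v\to\|\Lambda'\|_v$ and $|\hat\Lambda'_{\mathbf{ij}}|(\{\hat Y_{\mathbf i}<\epsilon\})\to0$;*

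*(ii) $\|K_{\hat\Lambda'}f-K_{\Lambda'}f\|_\infty\to0$.*

Call a sequence of processes *asymptotically linear* if it equals a fixed bounded linear image of $(U,H^\circ)$, up to an error that is $o_P(n^{-1/2})$ in supremum norm. By Lemma A.2, $\sqrt n$ times such a sequence converges weakly to a tight centred Gaussian process.

**Lemma 5.4.** *Let $\Lambda'$ be as in Lemma 5.3, let $\epsilon_n=O(n^{-1/2})$, and let $S$ be asymptotically linear. Then $K_{\hat\Lambda'}(S_--H)$ and the solution of $X=S+K_{\hat\Lambda'}(X_--H)$ are asymptotically linear. Their linear parts depend only on $\Lambda'$ and the linear part of $S$.*

Both lemmas hold, with the same proofs, for $A$ and integrals over intervals. Note that $A$ is finite under either condition.

*Proof of Lemma 5.3.* Fix an entry $\mathbf{ij}$, drop the indices, and change the sign so that the measures are nonnegative. An individual who contributes an atom at $\mathbf u$ is at risk there. The number of others at risk is an independent $\mathrm{Bin}(n-1,y(\mathbf u))$ variable. Binomial size-biasing therefore gives, for measurable $h\ge0$,

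$$\mathbb E\int h(\hat Y(\mathbf u),\mathbf u)\,\hat N(d\mathbf u)=\int\mathbb E\big[h(\hat Y(\mathbf u),\mathbf u)\,\hat Y(\mathbf u)\big]\,\Lambda(d\mathbf u). \tag{5.5}$$

For a Borel set $B$ with $\Lambda(B)<\infty$, let $X_n(B)=\int_B\hat Y^{-1}d\hat N$. By (5.5), $\mathbb EX_n(B)\le\Lambda(B)$.

Consider a sample of size $n+1$ and a point $\mathbf u$ with $k\ge1$ events and $r\ge k$ individuals at risk. It contributes $k/r$ to $X_{n+1}$. Delete a uniformly chosen individual. If $r\ge2$, the mean contribution afterwards is

$$\frac1{n+1}\Big[k\,\frac{k-1}{r-1}+(r-k)\frac k{r-1}+(n+1-r)\frac kr\Big]=\frac kr .$$

If $r=1$, it is $n/(n+1)<1$. Hence $\mathbb E[X_n(B)\mid\mathcal S_{n+1}]\le X_{n+1}(B)$, where $\mathcal S_n$ consists of the events invariant under permutations of the first $n$ individuals. So $X_n(B)$ is a nonnegative reverse supermartingale with bounded means. It converges almost surely, and its limit has mean at most $\Lambda(B)$.

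Let $E$ be the set defining the restriction, and put $E_k=E\cap\{y\le1/k\}$. Then $\Lambda(E_k)\downarrow0$, so $\lim_nX_n(E_k)\downarrow0$ almost surely. The measure $\check\Lambda=1_Ey^{-1}\hat N$ is a sample mean with expectation $\Lambda'$. On $E\setminus E_k$ the ratio $(\hat Y\vee\epsilon)/y$ tends to $1$ uniformly, by Lemma A.2. Thus

$$\limsup_{(n,\epsilon)\to(\infty,0)}\|\hat\Lambda'-\check\Lambda\|_v\le\lim_nX_n(E_k)+\Lambda(E_k),$$

and the right side tends to zero as $k\to\infty$. The first part of (i) now follows from the strong law, and (ii) from Lemma A.3. The second part of (i) follows because, for each $k$, eventually $E\cap\{\hat Y<\epsilon\}\subset E_k$. ∎

*Proof of Lemma 5.4.* Let $X^\circ$ be any bounded linear image of $(U,H^\circ)$. Then $f_n=\sqrt n(X^\circ_--H^\circ)$ is asymptotically tight. Given $\eta>0$, there are therefore finitely many bounded Borel functions such that, for large $n$, $f_n$ is within $\eta$ of one of them with probability at least $1-\eta$. Apply Lemma 5.3(ii) to these functions and Lemma 5.3(i) to the remainder. This shows that $(K_{\hat\Lambda'}-K_{\Lambda'})f_n\to0$ in probability.

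Moreover $0\le H-H^\circ\le C\epsilon1\{\hat Y<\epsilon\}$. By Lemma 5.3(i) we obtain

$$K_{\hat\Lambda'}(X^\circ_--H)=K_{\Lambda'}(X^\circ_--H^\circ)+o_P(n^{-1/2}). \tag{5.6}$$

Taking for $X^\circ$ the linear part $S^\circ$ of $S$ proves the first claim.

For the second, let $X^\circ$ solve $X^\circ=S^\circ+K_{\Lambda'}(X^\circ_--H^\circ)$. By Lemma A.1 it is a bounded linear image of $(U,H^\circ)$. By (5.6),
$$X-X^\circ=o_P(n^{-1/2})+K_{\hat\Lambda'}(X-X^\circ)_- .$$
Lemma A.1 and Lemma 5.3(i) give $X-X^\circ=o_P(n^{-1/2})$. ∎

*Proof of Theorem 5.1.* Part (a) is Lemma 5.3(ii) with constant $f$.

For (b), note that $\|\hat A\|_v$ and $\|\hat\Lambda\|_v$ are largest at $\epsilon=0$, where they converge to finite constants. By Lemma A.2, eventually $\|U\|_\infty\le C\rho_n$ and $\|H\|_\infty\le C(\epsilon+\rho_n)$ for all $\epsilon$. Lemma A.1, applied to (5.3), then gives

$$\|D^1\|_\infty+\|S^\square\|_\infty+\|S^\triangle\|_\infty+\|H\|_\infty\le C(\epsilon+\rho_n). \tag{5.7}$$

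A second application, to (5.4), proves (b) for both estimators.

For (c), the univariate form of Lemma 5.4 shows that $D^1$, $S^\square$ and $S^\triangle$ are asymptotically linear. The bivariate form then shows the same for $\hat D$ and $\tilde D$. ∎

The bound (5.7) and the asymptotic linearity of $D^1$ and $S^\triangle$ used only the finiteness of $A$. They remain valid under (M).

*Proof of Theorem 5.2.* We work on $\{t_1\le t_2\}$. For $\theta\in(0,1)$ and $L\ge1$ put

$$w_{\mathbf i}(\mathbf t)=(M_{\mathbf i}(\mathbf t)+\epsilon)^\theta e^{Lt_2},\qquad \|f\|_\theta=\sup_{\mathbf i,\mathbf t}\frac{|f_{\mathbf i}(\mathbf t)|}{w_{\mathbf i}(\mathbf t)},\qquad \Lambda^\epsilon_{\mathbf{ij}}=\frac{y_{\mathbf i}}{y_{\mathbf i}\vee\epsilon}\Lambda_{\mathbf{ij}}.$$

*Step 1: a weighted bound for the true rates.* We claim that, entrywise,

$$\int_{\Delta(\mathbf t)}w\,d|\Lambda^\epsilon|\le C_\theta L^{\theta-1}w(\mathbf t), \tag{5.8}$$

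with $C_\theta$ independent of $\epsilon$ and $L$.

The measure $|\Lambda_{\mathbf{ij}}|$ is a sum of measures $\Lambda_{\mathbf i(k,l)}$ with $k\ne i_1$, $l\ne i_2$, $j_1\in\{i_1,k\}$ and $j_2\in\{i_2,l\}$. Since $y_{\mathbf i}\le M_{\mathbf i}$, we have $y_{\mathbf i}/(y_{\mathbf i}\vee\epsilon)\le2M_{\mathbf i}/(M_{\mathbf i}+\epsilon)$. By (4.6), each such term contributes to entry $\mathbf j$ of (5.8) at most a constant times

$$\int_{t_1}^{t_2}e^{Lu_2}a_{i_2l}(u_2)\int_{t_1}^{u_2}(M_{\mathbf i}(\mathbf u)+\epsilon)^{\theta-1}a_{i_1k}(u_1)M_{ki_2}(\mathbf u)\,du_1\,du_2 .$$

For fixed $u_2$ let $q(v)=\int_v^{u_2}a_{i_1k}(u_1)M_{ki_2}(\mathbf u)\,du_1$. Then $q(v)\le M_{i_1i_2}(v,u_2)$ by (4.5), and $q(v)\le\tau M_{ki_2}(v,u_2)$ by monotonicity. The inner integral is therefore at most

$$\int_{t_1}^{u_2}q^{\theta-1}(-q')\,du_1=\frac{q(t_1)^\theta}\theta\le C_\theta M_{j_1i_2}(t_1,u_2)^\theta .$$

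By Hölder's inequality and $a_{i_2l}\le1$, the double integral is at most

$$C_\theta\Big(\int_{t_1}^{t_2}M_{j_1i_2}(t_1,u_2)\,a_{i_2l}(u_2)\,du_2\Big)^\theta L^{\theta-1}e^{Lt_2}.$$

The integral in brackets is at most $M_{j_1l}(\mathbf t)$ by (4.5), and at most $\tau M_{j_1i_2}(\mathbf t)$ by monotonicity. For either value of $j_2$ it is thus at most $CM_{\mathbf j}(\mathbf t)$. This proves (5.8).

*Step 2: transfer to the estimated rates.* Let $\beta=(1-\alpha)/2$, and let $f_n$ be deterministic Borel functions with values in $[0,1]$. We claim that almost surely, for all large $n$ and all $\mathbf t$,

$$\int_{\Delta(\mathbf t)}f_n\,d|\hat\Lambda_{\mathbf{ij}}|\le4\int_{\Delta(\mathbf t)}f_n\,d|\Lambda^\epsilon_{\mathbf{ij}}|+n^{-\beta}. \tag{5.9}$$

Drop the indices and signs. Since $J$ is stochastically bounded by a Poisson variable, eventually none of the first $n$ individuals has more than $\log n$ jumps. By (5.5) and Chernoff's bound, the expected number of atoms of $\hat N$ with $y\ge\epsilon$ and $\hat Y<y/2$ is at most $ne^{-n\epsilon/8}\,\mathbb EJ^2$. This is summable. So eventually $\hat Y\vee\epsilon\ge(y\vee\epsilon)/2$ at all atoms. It follows that $f_n\hat\Lambda\le2\mathbb P_n\nu$, where

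$$\nu(d\mathbf u)=1\{J\le\log n,\ R\ge\bar u\}\,\frac{f_n(\mathbf u)}{y(\mathbf u)\vee\epsilon}\,\mathbf N(d\mathbf u).$$

This measure has mass at most $b=n^\alpha\log^2n$, and $\mathbb E\nu\le f_n\Lambda^\epsilon$. Since $e^s\le1+2s$ on $[0,1]$, Markov's inequality gives, for each Borel set $B$,

$$\mathbb P\big(\mathbb P_n\nu(B)>2\mathbb E\nu(B)+x\big)\le e^{-nx/b}.$$

For $x=n^{-\beta}/4$ the bound is $\exp(-n^\beta/(4\log^2n))$.

The marginals of $\Lambda^\epsilon$ are atomless and have mass $O(n)$. Choose $O(n^2)$ grid points, including $0$ and $\tau$, such that each horizontal or vertical strip between neighbouring points has $\Lambda^\epsilon$-mass at most $1/n$. Every $\Delta(\mathbf t)$ lies in a triangle with grid corners whose additional mass is at most $2/n$. A union bound over these triangles and the Borel–Cantelli lemma prove (5.9). The same argument for intervals gives, for $i_1\ne i_2$,

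$$\hat A_{i_1i_2}((t_1,t_2])\le4M_{\mathbf i}(\mathbf t)+n^{-\beta}. \tag{5.10}$$

*Step 3: proof of (a).* Take $\theta<\beta$, and take $L$ so large that $4C_\theta L^{\theta-1}\le1/4$. Then $n^{-\theta}\le w\le C$. Apply (5.9) with $f_n=w_{\mathbf i}/C$, sum over $\mathbf i$, and use (5.8). Almost surely, for all large $n$,

$$\int_{\Delta(\mathbf t)}w\,d|\hat\Lambda|\le\tfrac12w(\mathbf t)\quad\text{for all }\mathbf t. \tag{5.11}$$

So $K^\triangle_{\hat\Lambda}$ has operator norm at most $1/2$ for $\|\cdot\|_\theta$, and the same holds for every restriction of $\hat\Lambda$. Since $w$ is continuous, $\|f_-\|_\theta\le\|f\|_\theta$. Hence (5.4) gives

$$\|\tilde D\|_\theta\le2\|S^\triangle\|_\theta+\|H\|_\theta. \tag{5.12}$$

Now use $\epsilon^\theta\le w\le C$ and (5.7), and choose $\theta\le\eta$. This proves the bound in (a). Constant sequences $\epsilon_n$ give the iterated limit.

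*Step 4: proof of (b).* Choose $\theta<\beta$ with $\alpha(1-\theta)\ge1/2$. Choose $L$ so that (5.11) holds for both $\theta$ and $\theta/2$. We first show that

$$\|H\|_\theta+\|S^\triangle\|_\theta=O_P(n^{-1/2}). \tag{5.13}$$

The indicator $Y_{\mathbf i}(\mathbf t)$ has mean at most $M_{\mathbf i}(\mathbf t)$. The same is true of $\mathbf I_{\mathbf i}(t_1\wedge R,v\wedge R)$ for $t_1\le v\le t_2$, as one sees by conditioning on $R$. Since $\epsilon\ge1/n$, Lemma A.2 and (5.2) give $\|H^\circ\|_\theta+\|V^\triangle\|_\theta=O_P(n^{-1/2})$. Also $\|H-H^\circ\|_\theta\le C\epsilon^{1-\theta}\le Cn^{-1/2}$.

It remains to treat $S^\triangle-V^\triangle$. Its entries with $i_1=i_2$ are $O_P(n^{-1/2})$, and for these $w_{\mathbf i}\ge1$. Its other entries are at most $\|D^1_--H^1\|_\infty\,\hat A_{i_1i_2}((t_1,t_2])$, which is $O_P(n^{-1/2})\,w_{\mathbf i}(\mathbf t)$ by (5.10). This proves (5.13). By (5.12), $\|\tilde D_--H\|_\theta=O_P(n^{-1/2})$.

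For $\delta>0$ let $\Lambda_\delta$ restrict row $\mathbf i$ of $\Lambda$ to $\{u_1<u_2,\ M_{\mathbf i}>\delta\}$. It is finite by (4.6). By Lemma 5.4, the solution of
$$D_\delta=S^\triangle+K^\triangle_{\hat\Lambda_\delta}\big((D_\delta)_--H\big)$$
is asymptotically linear. So $\sqrt nD_\delta$ has a tight centred Gaussian limit $\mathbb X_\delta$, which does not depend on $\alpha$.

Put $f_{\mathbf i}=1\{M_{\mathbf i}\le\delta\}(\tilde D_--H)_{\mathbf i}$. Then
$$\tilde D-D_\delta=K^\triangle_{\hat\Lambda}f+K^\triangle_{\hat\Lambda_\delta}(\tilde D-D_\delta)_- .$$
The contraction property for the exponent $\theta/2$ gives

$$\|\tilde D-D_\delta\|_\infty\le C\|f\|_{\theta/2}\le C(\delta+\epsilon)^{\theta/2}\|\tilde D_--H\|_\theta .$$

Hence $\lim_{\delta\to0}\limsup_n\mathbb P(\sqrt n\|\tilde D-D_\delta\|_\infty>\eta)=0$ for every $\eta>0$.

It follows that the laws of $\mathbb X_{1/k}$ are Cauchy in the bounded Lipschitz metric. They live on a common separable Banach space, so they converge to a tight law, which is centred Gaussian. The same approximation shows that this law is the weak limit of $\sqrt n\tilde D$. ∎

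**Remark 5.5.** Step 1 also works for $\epsilon=0$. Under (M), therefore, $P$ is the only solution of (4.4) that is bounded entrywise by $CM_{\mathbf i}^\theta$ for some $C,\theta>0$. So the rates determine the probabilities even when they are infinite, a case that the uniqueness theorem [3, Theorem 4.1] does not cover.

## 6. Uniform convergence in actuarial estimation

The expected cash flows in [2, Section 6] are sums of terms of two kinds. The first are integrals of $p_-$ or $P_-$ against deterministic finite measures, and the theorems above cover them directly. After an application of Fubini's theorem, the second are of the form $\int b(\mathbf u)P_{\mathbf i}(\mathbf u-)\Lambda_{\mathbf{ij}}(d\mathbf u)$. These can be estimated even when $\Lambda$ is infinite and the payment function $b$ has unbounded variation.

**Corollary 6.1.** *Assume either (F) and $0\le\epsilon_n\to0$, or (M) and $\epsilon_n=n^{-\alpha}$ with $0<\alpha<1$. For every bounded Borel function $b$, almost surely,*

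$$\sup_{\mathbf t}\Big|\int_{(0,\mathbf t]}b(\mathbf u)\tilde P_{\mathbf i}(\mathbf u-)\hat\Lambda_{\mathbf{ij}}(d\mathbf u)-\int_{(0,\mathbf t]}b\,dQ_{\mathbf{ij}}\Big|\to0 .$$

*Under (F) the same holds with $\hat P$ in place of $\tilde P$.*

*Proof.* By (5.1), the first integral differs from $\int_{(0,\mathbf t]}b\,g^{-1}d\hat N_{\mathbf{ij}}$ by at most $\|b\|_\infty\|\tilde D_--H\|_\infty\|\hat\Lambda\|_v$. The latter integral converges uniformly to the target, by Lemma A.3.

Under (F) the error bound tends to zero by Theorem 5.1 and Lemma 5.3, and the same argument applies to $\hat P$. Under (M), (5.11), symmetry and the boundedness of $\|\hat A\|_v$ give $\|\hat\Lambda\|_v=O(n^\theta)$ almost surely for every $\theta>0$. By Theorem 5.2(a) and (5.7), $\|\tilde D_--H\|_\infty$ decays like a fixed negative power of $n$. ∎

## 7. An example with infinite rates

We now show that Theorem 5.2 fails for $\hat P$. Let $Z$ be the Markov chain $1\to2\to3$ started in state $1$, with intensities
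$$\mu_{12}(t)=1,\qquad \mu_{23}(t)=\kappa\,1\{t>1\},\qquad\kappa>0 .$$
Let $\tau=2$, and let $R$ equal $1$ or $3$ with probability $1/2$ each. Condition (M) holds, so $\tilde P$ attains the rate $n^{-1/2}$ for every $\kappa$. Condition (F) fails, so the next result does not contradict [2].

**Theorem 7.1.** *Let $0\le\epsilon_n\to0$ and $\delta_n=\epsilon_n\vee n^{-1}$. Then*
$$\|\hat P-P\|_\infty=(\epsilon_n+n^{-1/2})\,\delta_n^{-\kappa+o_P(1)} .$$
*The same holds for $|\hat P_{(1,2)}(2,2)|$, although $P_{(1,2)}(2,2)=0$. In particular:*

*(a) No sequence $(\epsilon_n)$ gives the rate $n^{-1/2}$.*

*(b) The unperturbed estimator is consistent for $\kappa<1/2$ and diverges in probability for $\kappa>1/2$.*

*(c) For $\kappa<1$ the choice $\epsilon_n=n^{-1/2}$ is consistent. For $\kappa>1$ the estimator diverges in probability for every sequence $\epsilon_n\to0$, and the second limit in (1.1) fails.*

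*Proof.* Statements (a) to (c) follow from the displayed formula. For the last assertion, note that (1.1) would make a sufficiently slow sequence $\epsilon_n$ consistent.

To prove the formula, write $\delta=\delta_n$, $\ell=\log(1/\delta)$ and $d=u_2-u_1$. Let $\Gamma$, $\hat\Gamma$ and $\hat N$ denote the entries $(1,2)(1,2)$ of $\Lambda$, $\hat\Lambda$ and $\hat N$. Let $y$ and $\hat Y$ refer to the entry $(1,2)$. The three measures are nonnegative and live on $\{u_1<u_2,\ u_2>1\}$. Each individual contributes at most one atom, located at its pair of jump times. On this set $g=1/2$ and

$$P_{(1,2)}(\mathbf u)=\int_{u_1}^{u_2}e^{-v-\kappa(u_2-(v\vee1))}dv,\qquad \Gamma(d\mathbf u)=\Big(\frac\kappa d+O(1)\Big)d\mathbf u,\qquad y\asymp d .$$

The empirical version of (4.2) gives $\hat P_{(1,1)}(\mathbf t)=\hat p_1(t_1\vee t_2)$, and then

$$\hat P_{(1,2)}(\mathbf t)=\hat p_2(t_2)+\hat p_1(t_1\wedge t_2)-1+\int_{(0,\mathbf t]}\hat P_{(1,2)}(\mathbf u-)\,\hat\Gamma(d\mathbf u). \tag{7.1}$$

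The true quantities satisfy the same equation. Below, "with high probability" means with probability tending to one.

*Step 1: the amplification factor.* For $x\in[1,2)$, divide $(x,2]$ into $\lceil\ell^2\rceil$ half-open intervals $G_k$ of equal length $h$. Put
$$\Pi(x)=\prod_k\big(1+\hat\Gamma(G_k\times G_k)\big).$$
Suppose $X=f+K^\square_{\hat\Gamma}X_-$ with $f\ge0$. Then $X\ge f$. On $[x,2]^2$ we therefore have $X(\mathbf t)\ge b_f+\int_{(x,t_1]\times(x,t_2]}X_-\,d\hat\Gamma$, with $b_f$ as in (7.2). Induction over the squares $G_k\times G_k$ gives

$$X(2,2)\ge b_f\,\Pi(x),\qquad b_f=\inf_{[x,2]^2}f+\int_{(0,x]^2}f_-\,d\hat\Gamma. \tag{7.2}$$

Fix $\eta\in(0,1)$ and let $B_k=\{\mathbf u\in G_k\times G_k:d\ge\delta^{1-\eta}\}$. Uniformly in $k$,
$$\Gamma(B_k)=\kappa h\big((1-\eta)\ell+O(\log\ell)\big)\to0 .$$
On $B_k$, both $1/(ny)$ and $\epsilon/y$ are at most $C\delta^\eta$. The variable $\int_{B_k}y^{-1}d\hat N$ has mean $\Gamma(B_k)$ and variance at most $\int_{B_k}(ny)^{-1}d\Gamma$. By (5.5), its expected distance from $\hat\Gamma(B_k)$ is at most $\int_{B_k}((ny)^{-1/2}+\epsilon/y)\,d\Gamma$. Thus
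$$\sum_k\mathbb E|\hat\Gamma(B_k)-\Gamma(B_k)|\le C\ell^2\delta^{\eta/2}\to0 .$$
Since $s\mapsto\log(1+s)$ is 1-Lipschitz on $[0,\infty)$ and $\eta$ is arbitrary,

$$\log\Pi(x)\ge\big(\kappa(2-x)-o_P(1)\big)\ell. \tag{7.3}$$

At the atoms, $\hat Y\vee\epsilon=\hat Y\vee\delta$. So (5.5) gives $\mathbb E\|\hat\Gamma\|_v\le\int\min(1,y/\delta)\,d\Gamma=\kappa\ell+O(1)$. On the other hand, $\|\hat\Gamma\|_v\ge\log\Pi(1)$. Together with (7.3), these two bounds yield

$$\|\hat\Gamma\|_v=(\kappa+o_P(1))\,\ell. \tag{7.4}$$

*Step 2: the upper bound.* The univariate at-risk probabilities are bounded below wherever a jump is possible. So with high probability the perturbation does not affect $\hat A$, and $\|\hat p-p\|_\infty=O_P(n^{-1/2})$. By (7.1) and (5.1), the error $D=\hat D_{(1,2)}$ satisfies

$$D=\Xi-\Psi+K^\square_{\hat\Gamma}D_-,\qquad \Psi(\mathbf t)=2\int_{(0,\mathbf t]}(\epsilon-\hat Y)^+d\hat\Gamma, \tag{7.5}$$

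where
$$\Xi(\mathbf t)=D^1_2(t_2)+D^1_1(t_1\wedge t_2)+2(\hat N-\mathbb E\hat N)((0,\mathbf t])-2\int_{(0,\mathbf t]}(\hat Y-y)\,d\hat\Gamma .$$
Here $\|\Xi\|_\infty=O_P(\ell n^{-1/2})$ and $\|\Psi\|_\infty=O_P(\ell\epsilon)$. Lemma A.1 and (7.4) give the upper bound for $D$, and by symmetry for $\hat D_{(2,1)}$.

In (5.4), move the contributions of rows $(1,2)$ and $(2,1)$ into the inhomogeneous term. Their mass is $O_P(\ell)$. The remaining rows have finite rates, so Lemma A.1 extends the upper bound to all entries.

*Step 3: amplification of the noise.* Let $T^m$ be the first jump time of individual $m$, and let $\mathcal C=\{m:R^m=1,\ T^m\le1\}$. Condition on all censoring times, on the paths of the individuals with $R^m=3$, and on $\mathcal C$. This fixes $\hat\Gamma$. The $T^m$ with $m\in\mathcal C$ remain independent, with a common positive density on $(0,1]$.

With high probability the conditioning data satisfy $|\mathcal C|\ge n/4$ and $\mathbb P_n1\{T>1\}\ge\epsilon$. Then $\hat p_1(t)=\mathbb P_n1\{T>t\}$ for $t\le1$, and $\hat p(t)$ is fixed by the conditioning for $t\ge1$. Equation (7.1), restricted to $t_2\ge1$, involves no other values of $\hat P_{(1,2)}$. Its inhomogeneous term is a fixed function plus $n^{-1}\sum_{m\in\mathcal C}1\{t_1<T^m\}$. By linearity,

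$$\hat P_{(1,2)}(2,2)=\text{const}+\frac1n\sum_{m\in\mathcal C}\Phi(T^m),$$

where $\Phi(v)$ is the value at $(2,2)$ of the solution with inhomogeneous term $1\{t_1<v\}$.

Let $x\in(1,2)$, $v\le1/3$ and $2/3<v'\le1$. Apply (7.2) with $f=1\{v\le t_1<v'\}$ to get
$$\Phi(v')-\Phi(v)\ge2b,\qquad 2b:=\hat\Gamma\big((\tfrac13,\tfrac23]\times(1,x]\big)\,\Pi(x).$$
The first factor tends to a positive constant by Lemma 5.3. When $b>0$, no interval of length $b$ contains $\Phi(T^m)$ with conditional probability above a fixed $q<1$.

The Kolmogorov–Rogozin inequality [11] states that a sum of $k$ independent variables with this property lies in any given interval of length $b$ with probability at most $C(k(1-q))^{-1/2}$. Hence the conditional probability of $|\hat P_{(1,2)}(2,2)|\le b/(\ell\sqrt n)$ is at most $C(\ell^{-1}+n^{-1/2})$. Using (7.3) and letting $x\downarrow1$, we obtain

$$|D(2,2)|\ge n^{-1/2}\delta^{-\kappa+o_P(1)}. \tag{7.6}$$

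*Step 4: amplification of the bias.* Fix $\eta>0$. Along those $n$ with $\epsilon\le n^{-1/2}\delta^{-\eta}$, (7.6) is the required lower bound, up to a loss of $\eta$ in the exponent.

Along the other $n$ we have $\epsilon\sqrt n\to\infty$. So $\|\hat Y-y\|_\infty\le\epsilon/4$ with high probability, and for $x\in(1,2)$,
$$\Psi(x,x)=2\int_{(0,x]^2}(1-\hat Y/\epsilon)^+d\hat N\ge\hat N\big(\{y\le\epsilon/4\}\cap(0,x]^2\big)\ge c_x\epsilon$$
with a constant $c_x>0$. The last inequality holds with high probability because its left side is a binomial proportion with mean $\asymp\epsilon$.

Since $\Psi$ is nonnegative and increasing, (7.5), (7.2) and Lemma A.1 give
$$-D(2,2)\ge c_x\epsilon\,\Pi(x)-\|\Xi\|_\infty e^{\|\hat\Gamma\|_v}.$$
The subtracted term is at most $\epsilon\,\delta^{\eta-\kappa+o_P(1)}$. Choose $x$ with $\kappa(x-1)<\eta$. By (7.3) the first term then dominates, and $|D(2,2)|\ge\epsilon\,\delta^{\eta-\kappa}$ with high probability. Since $\eta$ is arbitrary, the lower bound follows. ∎

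## 8. Concluding remarks

Equations (4.2) and (4.4) both hold for the true probabilities, but they react differently to estimation error. In the example, the rates behave like $1/(u_2-u_1)$ near the diagonal. Equation (4.2) carries errors accumulated since time $0$ into this singularity. Equation (4.4) uses the fact that $P_{(i,j)}(t,t)=0$ for $i\ne j$, so its error is small where the rates are large.

When individual data are available, $P$ can also be estimated without bivariate rates, for instance by landmarking at $t_1$ as in [10]. Our results concern the approach of [2, 3], in which one table of rates is estimated and then used for many contracts. We do not know whether Theorem 5.2 remains true for $\epsilon=0$. Processes that satisfy neither (F) nor (M), and the validity of the bootstrap, are also left open.

## A. Appendix

**Lemma A.1.** *Let $\|\Gamma\|_v<\infty$. In the space of bounded Borel functions with lower-left limits, the equation $X=S+K_\Gamma X_-$ has a unique solution. It is linear in $S$ and satisfies $\|X\|_\infty\le\|S\|_\infty e^{\|\Gamma\|_v}$. The same holds in one dimension.*

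*Proof.* The $k$-th power of $X\mapsto K_\Gamma X_-$ integrates over $k$ points whose second coordinates are strictly ordered. Its norm is therefore at most $\|\Gamma\|_v^k/k!$, and the Neumann series converges. ∎

**Lemma A.2.** *Let $\mathcal F$ consist of the indicators $Y_{\mathbf i}(\mathbf t)$ and $\mathbf I_{\mathbf i}(t_1\wedge R,t_2\wedge R)$. Then $\mathcal F$ is a Donsker class, and almost surely $\sup_{f\in\mathcal F}|(\mathbb P_n-\mathbb E)f|\le C\rho_n$ for all large $n$. For $0<\theta<1/2$,*
$$\sup_{f\in\mathcal F}\frac{|(\mathbb P_n-\mathbb E)f|}{(\mathbb Ef+1/n)^\theta}=O_P(n^{-1/2}).$$

*Proof.* Since $\mathbb EJ<\infty$, we can cut $[0,\tau]$ into $O(\eta^{-2})$ points and open intervals such that each interval contains $R$ or a jump of $Z$ with probability at most $\eta^2$. On a product of two such cells, each indicator is constant in $\mathbf t$ outside an event of probability at most $2\eta^2$. The $L^2$ bracketing numbers of $\mathcal F$ are thus $O(\eta^{-4})$.

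A class with finite bracketing integral is Donsker [13, Theorem 2.5.6]. A uniformly bounded Donsker class obeys the law of the iterated logarithm [7]. This proves the first two claims.

By [13, Lemma 3.4.2], functions bounded by $1$ with second moments below $\sigma^2$ satisfy
$$\mathbb E\sup_f\sqrt n\,|(\mathbb P_n-\mathbb E)f|\le C\Big(\mathcal J+\frac{\mathcal J^2}{\sigma^2\sqrt n}\Big),\qquad \mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta,$$
where $N_{[\,]}$ is the bracketing number. For the subclass $\{\mathbb Ef\le2^{-k}\}$ with $2^k\le n$, the right side is at most $C(k+1)2^{-k/2}$. Multiplying by $2^{(k+1)\theta}$ and summing over $k$ proves the last claim. ∎

**Lemma A.3.** *Let $\nu$ be a random signed measure on $[0,\tau]^2$ with $\mathbb E\|\nu\|_v<\infty$. Almost surely, $\mathbb P_n\nu(B)\to\mathbb E\nu(B)$ uniformly over all rectangles $B=(0,\mathbf t]$ and all triangles $B=\Delta(\mathbf t)$.*

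*Proof.* We may assume $\nu\ge0$. Cut $[0,\tau]$ into finitely many points and open intervals such that both marginals of $\mathbb E\nu$ give each interval mass at most $\eta$. Every product of two intervals then lies between two unions of product cells whose $\mathbb E\nu$-masses differ by at most $4\eta$. Apply the strong law to these finitely many sets and let $\eta\to0$. A triangle $\Delta(\mathbf t)$ is such a product intersected with $\{u_1<u_2\}$, so the same argument applies after restricting $\nu$ to that set. ∎
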